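# MAJORITY OR CHANCE: THE WORST-CASE PRICE OF A TRANSITIVE RANKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reward model summarizes pairwise verdicts by one number per option. If the verdicts come from a rule that weighs several criteria, the summary can lose accuracy. We determine when it can lose its entire advantage over guessing. Consider any rule on $m$ criteria whose verdicts survive common shifts, common rescalings and small perturbations of the scores. We prove that exactly one of two things happens. Either a majority vote of finitely many linear utilities reproduces all its verdicts, or there are noise-free comparison sets on which the best ranking, chosen in hindsight, has accuracy arbitrarily close to $1/2$. The reason is a linearization theorem: in the worst case, arbitrary utilities have at most $m$ times the advantage of linear ones, and this factor is optimal up to a constant. For rules that use only the signs of the score differences, we find the worst-case accuracy exactly. For MAX-GAP, which follows the criterion with the largest difference, it is $1$ with two criteria, $2/3$ with three, and $1/2$ with four or more. On $n$ options the remaining advantage is $\Theta(\log^{-2}n)$ for four to seven criteria, and we determine it for every $m$ to within one factor of $\log n$.

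## 1 INTRODUCTION

Fitting a scalar utility is the usual way to learn from pairwise comparisons, and it cannot be exact when the comparisons contain cycles. Anonymous (2027) studies a simple source of cycles, the MAX-GAP rule: two options $a,b\in\mathbb R^m$ are compared on the coordinate in which $d=a-b$ is largest in absolute value. That paper expresses the best accuracy of any ranking on a given comparison set, the *transitivity ceiling*, through a minimum feedback arc set, and evaluates it data set by data set.

The presence of cycles says little about how low the ceiling can be. With three criteria, MAX-GAP returns the sign of $\max_h d_h+\min_h d_h$, which is the median of $d_1+d_2$, $d_1+d_3$ and $d_2+d_3$. The rule is therefore a vote among three linear utilities, and on any comparison set one of them is right at least two thirds of the time. This suggests two questions. Is a hidden vote the only thing that can keep the ceiling above chance? And can a nonlinear utility give a guarantee where linear utilities give none? We answer both for all scale-free rules, and make three contributions.

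- *Linearization.* A comparison set that is hard for linear utilities can be expanded into one that is hard for all utilities, at the cost of a factor $m$ in the advantage. The factor cannot be reduced below $m/8$.
- *Dichotomy.* The ceiling of a rule stays above chance if and only if a finite majority vote of linear utilities reproduces its verdicts. A guaranteed advantage $\gamma$ yields a vote with $O(m^3/\gamma^2)$ members.
- *Exact values and rates.* We compute the worst-case ceiling of every ordinal rule and of MAX-GAP, and bound from both sides the rate at which it falls to $1/2$ (Table 1).

Sections 2–5 state the results, and Appendix A proves them.

Table 1: Infimum of the transitivity ceiling over all noise-free comparison sets.

| rule | criteria | worst-case ceiling |
|---|---|---|
| MAX-GAP | $m\le2$ | $1$ |
| MAX-GAP | $m=3$ | $2/3$ |
| MAX-GAP | $m\ge4$ | $1/2$ |
| majority of the criteria | $m$ odd | $1/2+1/(2m)$ |
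| majority of three majorities of three | $m=9$ | $1/2$ |
| sign of $\sum_h\operatorname{sgn}(d_h)\lvert d_h\rvert^p$, $p>0$, $p\ne1$ | $m\ge3$ | $1/2$ |

## 2 PROBLEM SETTING AND THE WORST-CASE CEILING

An option is identified with its score vector in $\mathbb R^m$. Throughout, $\operatorname{sgn}0=0$ and $t_+=\max(t,0)$.

**Definition 1 (Scale-free rule).** A *scale-free rule* is a nonempty open set $C\subset\mathbb R^m$ with $tC=C$ for all $t>0$ and $C\cap(-C)=\emptyset$. It gives the verdict $a\succ b$ when $a-b\in C$.

The set $C$ need not be convex, its boundary may be arbitrary, and some pairs may be left undecided. Examples include all rules in Table 1, the hard-gated comparator of Anonymous (2027) without its strength term, and antisymmetrized ReLU networks in $d$ without biases. MAX-GAP is the rule
$$C_m=\{d:\max_h d_h+\min_h d_h>0\}.$$
Resolving tied gaps by a fixed priority among the criteria changes none of our results. On a finite set of options, multiplying the criteria by suitable factors close to $1$ removes these ties and keeps the verdicts.

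A *comparison set* $D$ is a finitely supported probability distribution on pairs $(a,b)$ with $a\succ b$. Rational weights correspond to multisets and give the same infima below. A *utility* is any real function $u$ of the option. Put
$$S_u(a,b)=\operatorname{sgn}(u(a)-u(b)),\qquad \operatorname{adv}(u,D)=\mathbb E_D\,S_u(a,b).$$
The accuracy of $u$ is $(1+\operatorname{adv})/2$, with half credit for ties. Its maximum over $u$ is attained without ties and equals the transitivity ceiling of $D$.

**Definition 2 (Guaranteed advantage).**
$$\gamma(C)=\inf_D\max_u\operatorname{adv}(u,D),\qquad \gamma^{\rm lin}(C)=\inf_D\max_{w\in\mathbb R^m}\mathbb E_D\operatorname{sgn}\big(w\cdot(a-b)\big).$$
We write $\gamma_n(C)$ for the first infimum restricted to comparison sets on at most $n$ options, $n\ge2$. The *worst-case ceiling* is $(1+\gamma)/2$.

Both maxima are taken after $D$ is known. Upper bounds on $\gamma$ therefore apply to every reward model, whatever its architecture or training.

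In social choice, the least ceiling over all weightings of a fixed digraph is called its *predictability* (Shepardson & Tovey, 2009). By the minimax theorem, it is the largest supermajority with which a population of transitive voters can support every arc. Every tournament is a majority relation (McGarvey, 1953), but almost all have predictability tending to $1/2$ (Alon, 2002). Chindelevitch & Harutyunyan (2026) study its relation to the number of voters. Our question concerns all the digraphs generated by one rule in a fixed dimension.

In reward learning, Ge et al. (2024) prove axiomatic limitations of linear rewards, and Dong et al. (2026) bound the excess cross-entropy of scalar rewards from below in terms of Condorcet cycles. These results do not identify the rules for which a scalar reward must beat chance. Appendix B gives the origins of our tools.

## 3 THE MULTISCALE COMPARISON CONSTRUCTION

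A comparison set that defeats linear utilities may be trivial for nonlinear ones. For example, its pairs may be disjoint. We remove this freedom by repeating its differences at all positions and scales of a grid.

Let $D$ have differences $v_1,\dots,v_r\in C$ with weights $\mu_1,\dots,\mu_r$. Choose $R\ge1$ so that $v_j+[-1/R,1/R]^m\subset C$ for all $j$. Let $\Lambda(s)=\prod_h(1-|s_h|)_+$, and for $z\in\mathbb Z^m$ define
$$\kappa(z)=\sum_j\mu_j\int_R^\infty\Lambda(z-tv_j)\,\frac{dt}{t}.\tag{1}$$
If $\kappa(z)>0$, then $z/t$ is within $1/R$ of some $v_j$ in every coordinate, for some $t\ge R$. Hence $z\in C$. For large $N$, let $D_N$ be the comparison set on the grid $[N]^m$ that gives $(x,y)$ weight proportional to $\kappa(x-y)$.

The analysis uses a standard estimate, in which $\|K\|$ is the spectral norm.

**Lemma 1 (Spectral barrier).** *For every real matrix $K$ indexed by $n$ options and every utility $u$,*
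$$\Big|\sum_{a,b}K(a,b)S_u(a,b)\Big|\le\frac2\pi\,n(\ln n+2)\,\|K\|.$$

**Proposition 1 (Transfer).** *If the best linear utility has advantage $\ell$ on $D$, then*
$$\limsup_{N\to\infty}\ \max_u\operatorname{adv}(u,D_N)\le m\ell.$$

The antisymmetric part of (1) discretizes an average of Hilbert transforms along the directions $v_j$. Up to a constant, the Fourier multiplier of that average at frequency $\xi$ is the advantage on $D$ of the linear utility with weights $\xi$. Linear utilities thus control the spectral norm. Lemma 1 costs the logarithm of the number of options, $m\ln N$, while the total weight of the comparisons gains the logarithm of the range of scales, $\ln N$. The ratio is $m$.

## 4 LINEARIZATION AND DICHOTOMY RESULTS

### 4.1 Linear utilities and the size of the gap

**Theorem 1 (Linearization).** *(a) Every scale-free rule on $m$ criteria satisfies*
$$\gamma^{\rm lin}\le\gamma\le m\,\gamma^{\rm lin}.$$
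*(b) For every $m$ and $\varepsilon>0$, some scale-free rule on $m$ criteria has $\gamma\ge\frac12-\varepsilon$ and $\gamma^{\rm lin}\le\frac4m+\varepsilon$.*

The rule in (b) is a ratio version of the lexicographic semiorder (Tversky, 1969). A criterion decides when all earlier differences are negligible beside it and no later difference is overwhelming. Nonlinear utilities can therefore improve a guarantee by a factor of order $m$, but they cannot turn a zero guarantee into a positive one.

### 4.2 Majority or chance

**Theorem 2 (Dichotomy).** *For a scale-free rule $C$ on $m$ criteria, $\gamma(C)>0$ if and only if there are $w_1,\dots,w_k\in\mathbb R^m$, not necessarily distinct, with*
$$\sum_{i=1}^k\operatorname{sgn}(w_i\cdot d)>0\qquad\text{for every }d\in C.\tag{2}$$
*If $\gamma>0$, one can take $k=O(m^3/\gamma^2)$ with an absolute constant. Conversely, (2) implies $\gamma\ge1/k$.*

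The theorem can also be read as a statement about populations. Suppose that on each finite set of options some population of transitive voters supports every verdict with margin $\gamma>0$. The voters may be arbitrary and may change with the set. Then one finite committee of linear voters reproduces the verdicts on all of $\mathbb R^m$. In particular, if ensembles of $k$ unrestricted reward models fit every finite comparison set by majority, then a single ensemble of $O(m^3k^2)$ linear models fits them all.

**Corollary 1 (Flat boundaries).** *If $\gamma(C)>0$, then $\overline C\cap\overline{-C}$ lies in finitely many hyperplanes through the origin. In particular, for $m\ge3$ and $p>0$, the additive-difference rule $\sum_h\operatorname{sgn}(d_h)|d_h|^p>0$ has worst-case ceiling $1/2$ unless $p=1$.*

Tversky (1969) showed that with three or more criteria an additive-difference rule is transitive only if it is linear. For the power family, Corollary 1 shows that any departure from linearity takes the worst-case accuracy from $1$ to $1/2$. Flat boundaries alone do not suffice for $\gamma>0$, as the next section shows.

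## 5 EXACT CEILINGS AND RATES

In this section, implied constants depend on the rule but not on $n$.

An *ordinal rule* is $C=\{d:\operatorname{sgn}d\in A\}$, where $A\subset\{\pm1\}^m$ is nonempty and disjoint from $-A$. Its *threshold degree* is the least degree of an odd polynomial that is positive on $A$.

**Theorem 3 (Ordinal rules).** *For an ordinal rule of threshold degree $k$:*

*(a) $\displaystyle\gamma=\gamma^{\rm lin}=\max_{\|c\|_1\le1}\ \min_{\sigma\in A}c\cdot\sigma$;*

*(b) $\gamma_n=\Theta\big((\log n)^{1-k}\big)$.*

By (a), the best ranking guarantees no more than the best single criterion, read upward or downward. For the majority of an odd number $m$ of criteria the value is $1/m$: take uniform $c$, and average over the narrowest majorities for the upper bound. Thus the elementary lower bound $(m+1)/(2m)$ on the predictability of $m$-voter tournaments (see Chindelevitch & Harutyunyan, 2026) is optimal for every odd $m$.

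The majority of three majorities of three has threshold degree $3$. It is the sign of a sum of three odd cubics, and it is not a weighted majority. Its guaranteed advantage is therefore $\Theta(\log^{-2}n)$.

**Theorem 4 (Ceiling of MAX-GAP).** *(a) $\gamma(C_m)$ equals $1$ for $m\le2$, equals $1/3$ for $m=3$, and equals $0$ for $m\ge4$.*

*(b) For every $m$ there are $c,c'>0$ such that for all $n\ge2$,*
$$c\,(\log n)^{-\lfloor\log_2m\rfloor}\le\gamma_n(C_m)\le c'\,(\log n)^{-2\lfloor\log_4m\rfloor}.$$
*In particular, $\gamma_n(C_m)=\Theta((\log n)^{-2j})$ whenever $4^j\le m<2\cdot4^j$.*

The case $m\le2$ is due to Anonymous (2027), who also shows that a fixed number of criteria realizes a vanishing fraction of all tournaments. Theorem 4 shows that with four criteria this small family already drives every ranking to chance on suitable comparison sets.

## 6 CONCLUSION

**Limitations.** The results are worst-case statements. The hard comparison sets are nonuniform and span many scales, and the rates in Section 5 are slow. They do not predict the ceiling of a typical data set or of a uniformly weighted round robin. Rules with a built-in scale, such as a soft gate, fall outside Definition 1. The best factor in Theorem 1 is only located between $m/8$ and $m$. The exponents in Theorem 4(b) differ by one when $\lfloor\log_2m\rfloor$ is odd.

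**Conclusion.** For scale-free rules, linear utilities decide whether any ranking has a guaranteed advantage over chance. Such a guarantee exists exactly when a finite vote of linear utilities reproduces the rule. MAX-GAP is such a vote for at most three criteria and for no larger number.

## REFERENCES

M. A. Abam and S. Har-Peled. New constructions of SSPDs and their applications. *Computational Geometry*, 45, 2012.

N. Alon. Voting paradoxes and digraphs realizations. *Advances in Applied Mathematics*, 29, 2002.

A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. *SIAM Journal on Computing*, 47, 2018.

Anonymous. FULCRUM: Pair-dependent preferences beyond transitive rankings. Under review at ICLR, 2027.

S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45, 1998.

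S. Barberà and H. Sonnenschein. Preference aggregation with randomized social orderings. *Journal of Economic Theory*, 18, 1978.

A. Blum. Rank-r decision trees are a subclass of r-decision lists. *Information Processing Letters*, 42, 1992.

A. P. Calderón and A. Zygmund. On singular integrals. *American Journal of Mathematics*, 78, 1956.

M. Charikar, K. Makarychev, and Y. Makarychev. On the advantage over random for maximum acyclic subgraph. In *FOCS*, 2007.

L. Chindelevitch and A. Harutyunyan. Tournaments determined by three and five voters. arXiv:2607.26690, 2026.

J. Dong, Y. Yu, and P. Poupart. The representation-rationalizability tradeoff in reward learning. arXiv:2606.00291, 2026.

L. Ge, D. Halpern, E. Micha, A. D. Procaccia, I. Shapira, Y. Vorobeychik, and J. Wu. Axioms for AI alignment from human feedback. In *NeurIPS*, 2024.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

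Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62, 2001.

R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM Journal on Matrix Analysis and Applications*, 14, 1993.

D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21, 1953.

A. McLennan. Randomized preference aggregation: Additivity of power and strategy proofness. *Journal of Economic Theory*, 22, 1980.

G. M. Morton. A computer oriented geodetic data base and a new technique in file sequencing. IBM technical report, 1966.

D. Shepardson and C. A. Tovey. Smallest tournaments not realizable by 2/3-majority voting. *Social Choice and Welfare*, 33, 2009.

A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40, 2011.

Y. Shi and Y. Zhu. Quantum communication complexity of block-composed functions. *Quantum Information and Computation*, 9, 2009.

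S. Srinivasan and A. Yehudayoff. The discrepancy of greater-than. arXiv preprint, 2023.

M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22, 1994.

A. Tversky. Intransitivity of preferences. *Psychological Review*, 76, 1969.

## A PROOFS

We use the following form of the $\varepsilon$-approximation theorem (Talagrand, 1994; Li et al., 2001), applied to homogeneous open halfspaces, which have VC dimension $m$.

**Sampling fact.** There is an absolute constant $c_0$ with the following property. For any distribution of $X\in\mathbb R^m$, any $\varepsilon\in(0,1)$ and any $k\ge c_0m/\varepsilon^2$, independent samples $X_1,\dots,X_k$ satisfy, with positive probability,
$$\sup_{y\in\mathbb R^m}\Big|\frac1k\sum_i\operatorname{sgn}(X_i\cdot y)-\mathbb E\operatorname{sgn}(X\cdot y)\Big|\le\varepsilon.$$

### A.1 Lemma 1 (spectral barrier)

Breaking the ties of $u$ in one order and in the reverse order writes $S_u$ as the average of two matrices of injective utilities. So we may assume $S_u=(\operatorname{sgn}(i-j))_{0\le i,j<n}$.

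If $\omega^n=-1$, summing two geometric series shows that $(\omega^i)_i$ is an eigenvector with eigenvalue $(\omega+1)/(\omega-1)$. These $n$ vectors are orthogonal, so the singular values are $|\cot\frac{(2j-1)\pi}{2n}|$ for $1\le j\le n$. Their sum is at most
$$2\sum_{1\le j\le(n+1)/2}\frac{2n}{\pi(2j-1)}\le\frac{4n}{\pi}\Big(1+\frac12\ln n\Big).$$
The claim follows from the duality of the spectral and trace norms. □

### A.2 Proposition 1 (transfer)

Replacing $w$ by $-w$ shows that $|\sum_j\mu_j\operatorname{sgn}(w\cdot v_j)|\le\ell$ for all $w$.

*The operator.* On $L^2(\mathbb R^m)$ define
$$T_\varepsilon f(x)=\sum_j\mu_j\int_\varepsilon^{1/\varepsilon}\big(f(x-tv_j)-f(x+tv_j)\big)\frac{dt}t.$$
Its Fourier multiplier is $-2i\sum_j\mu_j\int_\varepsilon^{1/\varepsilon}\sin(t\,\xi\cdot v_j)\,dt/t$. This is bounded uniformly in $\varepsilon$ and $\xi$, and as $\varepsilon\to0$ it converges pointwise to $-i\pi\sum_j\mu_j\operatorname{sgn}(\xi\cdot v_j)$. By Plancherel's theorem and dominated convergence, $T_\varepsilon$ converges strongly to an operator $T$ with $\|T\|\le\pi\ell$.

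*Discretization.* The indicators $e_x$ of the cubes $x+[0,1)^m$, $x\in[N]^m$, are orthonormal. Hence the matrix $K(x,y)=\langle Te_y,e_x\rangle$ has $\|K\|\le\pi\ell$. Two unit cubes displaced by $s$ overlap in volume $\Lambda(s)$. So, with $z=x-y$,
$$K(x,y)=\sum_j\mu_j\int_0^\infty\big(\Lambda(z-tv_j)-\Lambda(z+tv_j)\big)\frac{dt}t=\kappa(z)-\kappa(-z)+\rho(z),$$
where $\rho$ is the contribution of $t<R$. Since $\Lambda$ is Lipschitz and compactly supported, $\rho$ is finite and finitely supported. Thus $E=\sum_z|\rho(z)|$ is finite and independent of $N$.

*Numerator.* By the antisymmetry of $S_u$ and Lemma 1 with $n=N^m$, every utility satisfies
$$\begin{aligned}\sum_{x,y}\kappa(x-y)S_u(x,y)&=\frac12\sum_{x,y}\big(K(x,y)-\rho(x-y)\big)S_u(x,y)\\&\le N^m\Big(\ell\,(m\ln N+2)+\frac E2\Big).\end{aligned}$$

*Denominator.* The total weight is $\sum_z\kappa(z)\prod_h(N-|z_h|)_+$. Keep only $t\le N/\ln N$ in (1). The remaining $z$ have $\|z\|_\infty=o(N)$, and $\sum_{z\in\mathbb Z^m}\Lambda(z-s)=1$ for every $s$. The total weight is therefore at least
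$$(1-o(1))N^m\int_R^{N/\ln N}\frac{dt}t=(1-o(1))N^m\ln N.$$
Dividing gives $\operatorname{adv}(u,D_N)\le m\ell+o(1)$, uniformly in $u$. □

### A.3 Theorem 1 (linearization)

(a) The first inequality is immediate. The second follows from Proposition 1 by taking the infimum over $D$.

(b) Fix $\alpha\in(1/4,1/2)$ and $\eta\in(0,1)$, and let $B$ be a large integer. Put $\beta_{kj}=B^{-1}$ for $j<k$ and $\beta_{kj}=B^\alpha$ for $j>k$. Define
$$C=\bigcup_{k=1}^mP_k,\qquad P_k=\{d:d_k>0,\ |d_j|<\beta_{kj}d_k\text{ for all }j\ne k\}.$$
Since $\beta_{kj}\beta_{jk}<1$, the sets $\pm P_k$ are pairwise disjoint, so $C$ is a scale-free rule.

*Linear utilities.* Choose $k$ uniformly, set $d_k=1$, and draw the other $d_j$ independently and uniformly from $(-\beta_{kj},\beta_{kj})$. Given $w$, call $k$ *good* if $w_k\ne0$ and $|w_k|\ge\eta\beta_{kj}|w_j|$ for all $j\ne k$.

Conditionally on $k$, we have $w\cdot d=w_k+Z$ with $Z$ symmetric. The mean sign is $0$ if $w_k=0$, and it is always at most $\Pr(|Z|\le|w_k|)$. If $|w_k|<\eta\beta_{kj}|w_j|$, conditioning on all coordinates except $d_j$ bounds this probability by $\eta$. So the mean sign is at most $\eta$ unless $k$ is good.

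Suppose $k_1<\dots<k_5$ are good. Multiplying the inequalities for $(k_1,k_2),\dots,(k_4,k_5),(k_5,k_1)$ gives $1\ge\eta^5B^{4\alpha-1}$, which is false for large $B$. So at most four indices are good, and $\mathbb E\operatorname{sgn}(w\cdot d)\le4/m+\eta$ for all $w$. By the sampling fact, finitely many pairs $(d,0)$ witness $\gamma^{\rm lin}\le4/m+2\eta$.

*Arbitrary utilities.* Fix any $D$. Choose an integer $I$ such that every difference $d\in P_k$ occurring in $D$ has $B^{1-I}\le d_k\le B^{I-1}$. Draw $\theta$ uniformly from $[0,1)$, put $s_i=B^{i+\theta}$, and draw $\tau$ uniformly from $[0,s_I)^m$. Rank the options $a$ lexicographically by the integers
$$\lfloor(a_h+\tau_h)/s_i\rfloor,$$
listing the levels in the order $i=I,I-1,\dots,-I$, and $h=1,\dots,m$ within each level.

Consider a pair with $d=a-b\in P_k$. Write $d_k=B^\phi s_i$ with $\phi\in[0,1)$. Then $\phi$ is uniform and $-I\le i<I$. Since $d_k\ge s_i$, entry $(i,k)$ is strictly larger for $a$, so the ranking can err only if an earlier entry differs. The grids are nested, so this requires a difference at level $i+1$, or at level $i$ in a coordinate $j<k$.

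Given $\theta$, entry $(l,j)$ differs with probability at most $|d_j|/s_l$. For each of the at most $2m$ entries just listed, this is at most $B^{\alpha+\phi-1}$. The error probability is therefore at most
$$\int_0^1\min\big(1,\,2mB^{\alpha+\phi-1}\big)\,d\phi,$$
which does not depend on $D$ and tends to $\alpha$ as $B\to\infty$. Hence $\gamma\ge1-2\alpha-o(1)$. Choose $\alpha$ near $1/4$, then $\eta$ small, then $B$ large. □

### A.4 Theorem 2 (dichotomy) and Corollary 1

If (2) holds, its left side is at least $1$. Averaging over any $D$ shows that some $w_i$ has advantage at least $1/k$.

Conversely, let $\gamma>0$. Theorem 1 gives $\gamma^{\rm lin}\ge\gamma/m$. Let $F\subset C$ be finite. Every distribution on the pairs $(d,0)$, $d\in F$, is a comparison set, and linear utilities have finitely many sign patterns on $F$. The minimax theorem therefore gives a random $w$ with $\mathbb E\operatorname{sgn}(w\cdot d)\ge\gamma/m$ for all $d\in F$. By the sampling fact with $\varepsilon=\gamma/(2m)$, some $k=\lceil4c_0m^3/\gamma^2\rceil$ vectors satisfy (2) on $F$. The number $k$ does not depend on $F$.

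Apply this to finite sets $F_1\subset F_2\subset\cdots$ whose union is dense in $C$. Normalize each vector to have length $0$ or $1$, and pass to a subsequence along which the $k$-tuples converge to $(w_1,\dots,w_k)$. Let $V(d)=\sum_i\operatorname{sgn}(w_i\cdot d)$, and let $\mathcal H$ be the union of the hyperplanes $w_i^\perp$ with $w_i\ne0$.

At any $d\in\bigcup_tF_t\setminus\mathcal H$, all $k$ signs eventually equal those of the limit, so $V(d)\ge1$. Since $V$ is locally constant off $\mathcal H$, we get $V\ge1$ on $C\setminus\mathcal H$. For $d\in C\cap\mathcal H$, choose $e\notin\mathcal H$. For small $\eta>0$, both points $d\pm\eta e$ lie in $C\setminus\mathcal H$, and $V(d)$ is the average of their values. This proves (2).

For the corollary, $V$ is positive on $C$ and negative on $-C$, so $\overline C\cap\overline{-C}\subset\mathcal H$. For the power rule it suffices to treat $m=3$, since the other scores can be held at zero. The defining function is continuous and strictly increasing in each coordinate, so all its zeros lie in $\overline C\cap\overline{-C}$. They include the curve $(s,(1-s^p)^{1/p},-1)$, $0<s<1$. For $p\ne1$ this is a strictly convex or strictly concave graph in the plane $d_3=-1$. It meets each plane through the origin at most twice, so it is not contained in $\mathcal H$. □

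### A.5 Two lemmas for the lower bounds on $\gamma_n$

A *feature* is a function $d\mapsto\Phi(Ld)$, where $L$ is a nonzero linear map into some $\mathbb R^q$, and $\Phi$ is continuous on $\mathbb R^q\setminus\{0\}$ with $\Phi(ty)=\Phi(y)$ for $t>0$. Features are bounded. The function $\operatorname{sgn}d_h$ is a feature with $q=1$.

For a matrix $M$, let $\|M\|_\pm$ be the least $\sum_i|c_i|$ over representations $M(a,b)=\sum_ic_if_i(a)g_i(b)$ with $\pm1$-valued $f_i,g_i$. Allowing values in $[-1,1]$ gives the same norm. We use three properties.

1. The norm is submultiplicative under entrywise products.
2. A matrix with entries in $[-1,1]$ and at most $r$ distinct nonzero rows, or columns, has norm at most $r$.
3. A block-diagonal matrix has norm at most the largest norm $t$ of a block. Indeed, write each block as $t\,\mathbb E[f(a)g(b)]$, and multiply both $f$ and $g$ on each block by an independent random sign.

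**Lemma 2 (One logarithm per feature).** *Let $\Phi$ be as above and $\varepsilon>0$. On any $n\ge2$ distinct points of $\mathbb R^q$ there is a matrix $\tilde\Phi$ with $|\tilde\Phi(a,b)-\Phi(a-b)|\le\varepsilon$ for $a\ne b$ and $\|\tilde\Phi\|_\pm\le c(\Phi,\varepsilon)\log n$.*

*Proof.* We may assume that $|\Phi|\le1$ and that the points lie in $[0,1)^q$. Subdivide the cube $\tau+[-1,1)^q$ dyadically, with $\tau$ uniform in $[0,1)^q$. For $a\ne b$, let $Q(a,b)$ be the smallest cell containing both. Let $a',b'$ be the centers of the cells $t\ge1$ levels below $Q(a,b)$ that contain $a$ and $b$. Put $M(a,b)=\Phi(a'-b')$ and $M(a,a)=0$.

Let $\delta=\|a-b\|_\infty$. The grid of side $s\le1$ separates $a$ from $b$ with probability at most $q\delta/s$. So $Q(a,b)$ has side greater than $R\delta$ with probability at most $2q/R$. Otherwise $a'-b'$ is within $2^{-t}R\delta$ of $a-b$ in every coordinate. By uniform continuity of $\Phi$ on the sphere, $\tilde\Phi=\mathbb EM$ has the required accuracy once $R$, and then $t$, are large in terms of $\Phi$ and $\varepsilon$.

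Now fix $\tau$ and a subset $Y$ of at least two points. Descend from the root, always into the child containing the most points of $Y$, and stop at the first cell $P$ with $|Y\cap P|\le|Y|/2$. Then $|Y\cap P|>|Y|/2^{q+1}$.

For $a\in Y\cap P$ and $b\in Y\setminus P$, the cell $Q(a,b)$ is the smallest ancestor of $P$ containing $b$. Hence $M(a,b)$ and $M(b,a)$ depend on $a$ only through its cell $t$ levels below $P$. Properties 2 and 3 give, for the principal submatrices,
$$\|M_Y\|_\pm\le2^{qt+1}+\max\big(\|M_{Y\cap P}\|_\pm,\ \|M_{Y\setminus P}\|_\pm\big).$$
The recursion has depth $O(2^q\log n)$. Averaging over $\tau$ completes the proof. □

Say that a function has *order* $j$ if it is a finite linear combination of products, each consisting of at most $j$ features and at most one further factor $\operatorname{sgn}(w\cdot d)$.

**Lemma 3 (From features to a ranking).** *Let $F$ have order $j$, and suppose $F(d)-F(-d)\ge1$ for all $d\in C$ outside finitely many proper subspaces. Then $\gamma_n(C)=\Omega((\log n)^{-j})$.*

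*Proof.* Let $D$ have at most $n$ options, and put $\Gamma=\max_u\operatorname{adv}(u,D)$. As $C$ is open, we may perturb the options, without changing $\Gamma$, so that their differences avoid the exceptional subspaces and the kernels of all maps $L$ occurring in $F$.

Replace each feature by the approximation of Lemma 2, with $\varepsilon$ small in terms of $F$. This gives a matrix $\tilde F$ with $\mathbb E_D[\tilde F(a,b)-\tilde F(b,a)]\ge1/2$. By property 1, $\tilde F(a,b)-\tilde F(b,a)$ is a combination, with total absolute coefficient $O(\log^jn)$, of terms
$$\big(f(a)g(b)+f(b)g(a)\big)S_u(a,b)\qquad\text{and}\qquad f(a)g(b)-f(b)g(a),$$
where $f$ and $g$ are $\pm1$-valued. It suffices to show that each term has mean $O(\Gamma)$ in absolute value.

Split the options into four classes by the value of $(f,g)$. Each term is then a combination, with bounded total coefficient, of matrices $\mathbf 1[a,b\in Z]\,S_{u'}(a,b)$, where $Z$ is a class or a union of two classes. For the first kind take $u'=u$, and for the second take $u'$ to be the indicator of a class.

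Finally, $\mathbf 1[a,b\in Z]\,S_{u'}=(S_{u^+}+S_{u^-})/2$, where $u^\pm$ equals $u'$ on $Z$ and a large constant of sign $\pm$ elsewhere. Its mean is at most $\Gamma$ in absolute value. □

### A.6 Theorem 3 (ordinal rules)

Let $H$ be the $N\times N$ matrix with entries $1/(i-j)$ and zero diagonal, and let $G$ be its entrywise absolute value. Hilbert's inequality gives $\|H\|\le\pi$. Row sums give $\|G\|=O(\log N)$, and the entries of $G$ sum to $Z=\Theta(N\log N)$.

Give a pair $x,y\in[N]^m$ the weight $\prod_hG(x_h,y_h)$. Each sign pattern $\sigma=\operatorname{sgn}(x-y)\in\{\pm1\}^m$ receives total weight $(Z/2)^m$. For a utility $u$, let $p(\sigma)$ be the weighted mean of $S_u$ over pairs with pattern $\sigma$. Then $p$ is odd and $|p|\le1$.

Expand $p=\sum_J\hat p(J)\sigma_J$, where $\sigma_J=\prod_{h\in J}\sigma_h$. The coefficients with $|J|$ even vanish, and
$$\hat p(J)=Z^{-m}\sum_{x,y}S_u(x,y)\prod_{h\in J}H(x_h,y_h)\prod_{h\notin J}G(x_h,y_h).$$
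The tensor product on the right has spectral norm $O((\log N)^{m-|J|})$. Lemma 1 gives, uniformly in $u$,
$$|\hat p(J)|=O\big((\log N)^{1-|J|}\big).\tag{3}$$
For a distribution $\nu$ on $A$, form a comparison set by drawing $\sigma$ from $\nu$ and then a weighted pair with pattern $\sigma$. The advantage of $u$ on it is $\mathbb E_\nu\,p(\sigma)$.

(a) By the minimax theorem, the stated value equals $v=\min_\nu\max_h|\mathbb E_\nu\sigma_h|$. On any comparison set, some utility $a\mapsto\pm a_h$ has advantage at least $v$, so $\gamma^{\rm lin}\ge v$.

By (3), $p(\sigma)=c\cdot\sigma+o(1)$ with $c_h=\hat p(\{h\})$. Since $|p|\le1$ on the whole cube, $\|c\|_1\le1+o(1)$. For the minimizing $\nu$ we get $\mathbb E_\nu p\le v+o(1)$. Hence $\gamma\le v$.

(b) No odd polynomial of degree below $k$ is positive on $A$. By linear programming duality, some $\nu$ on $A$ has $\mathbb E_\nu\sigma_J=0$ for all $J$ of odd size less than $k$. Then (3) gives $\mathbb E_\nu p=O((\log N)^{1-k})$, and we take $N=\lfloor n^{1/m}\rfloor$.

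For the lower bound, scale an odd polynomial of degree $k$ to be at least $1$ on $A$. Evaluated at $\operatorname{sgn}d$, it has order $k-1$, so Lemma 3 applies. □

### A.7 Theorem 4 (ceiling of MAX-GAP)

*At most three criteria.* For $m\le2$ the rule is $\sum_hd_h>0$. For $m=3$, the vote described in Section 1 gives $\gamma\ge1/3$. The cycle $(0,1,2)\succ(1,2,0)\succ(2,0,1)\succ(0,1,2)$ of Anonymous (2027) gives $\gamma\le1/3$.

*Upper bound.* Let $k=2\lfloor\log_4m\rfloor+1$, so that $2^{k-1}\le m$. Map $x\in\mathbb R^k$ to the scores $\sigma\cdot x$, one for each $\sigma\in\{\pm1\}^k$ with $\prod_i\sigma_i=1$. Set any remaining scores to zero.

If $t=x-y$ has no zero coordinate, then $|\sigma\cdot t|$ is maximized over the cube exactly at $\sigma=\pm\operatorname{sgn}t$. Since $k$ is odd, exactly one of these two vectors is a criterion, and its verdict is $\prod_i\operatorname{sgn}t_i$. Thus MAX-GAP contains the parity rule on $k$ criteria. Parity has threshold degree $k$, because it is orthogonal to all polynomials of lower degree. Theorem 3(b) gives the upper bound in (b), and hence $\gamma(C_m)=0$ for $m\ge4$.

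*Lower bound.* For $x\in\mathbb R^M$ with distinct coordinates, let $i^*$ be the index of the largest. We prove the following claim by induction on $j\ge0$.

> If $M<2^{j+2}$ and $\lambda\in\{\pm1\}^M$, there is a function $F$ of order $j$ with $\lambda_{i^*}F(x)\ge1$ for all $x$ with distinct coordinates.

The claim suffices. Take $M=2m$, $x=(d,-d)$ and $j=\lfloor\log_2m\rfloor$, with labels $+1$ on the first half and $-1$ on the second. The resulting function of $d$ is at least $1$ on $C_m$ and at most $-1$ on $-C_m$, off finitely many hyperplanes. The features constructed below are defined whenever the coordinates of $x$ are distinct, so they remain features of $d$, and Lemma 3 applies.

*Base case.* Let $M\le3$. If all labels agree, take $F$ constant. Otherwise some index $i$ has a label that no other index has, and we take
$$F=\lambda_i\Big(\sum_{l\ne i}\operatorname{sgn}(x_i-x_l)-(M-2)\Big).$$

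*Induction step.* Let $4\le M<2^{j+2}$ and $r=\lfloor M/2\rfloor<2^{j+1}$. For each $T\subset[M]$ with $1\le|T|\le r$, induction supplies a function $F_T$ of order $j-1$ for the coordinates in $T$. Let $B$ bound all $|F_T|$. We shall combine the $F_T$ with weights that favor the sets containing $i^*$.

Write $\delta_S=\max_Sx-\min_Sx$ and $\chi(t)=\min(1,(3-t)_+)$. For $T\subset S\subset[M]$ with $1\le|T|\le r<|S|$, define
$$\Psi_{S,T}=\frac{(\min_Tx-\max_{S\setminus T}x)_+}{\delta_S}\prod_{l\notin S}\Big(1-\chi\big(\delta_{S\cup\{l\}}/\delta_S\big)\Big)\in[0,1].$$

Each $\Psi_{S,T}$ is a linear combination of features. To see this, expand the product. The term containing the factors $\chi$ for $l\in J$ is a scale-invariant function of the differences among the coordinates in $S\cup J$. It is continuous where $\delta_S>0$, and it vanishes unless $\delta_{S\cup J}\le5\delta_S$. It therefore extends continuously to every nonzero vector of such differences. Consequently, for any constant $W\ge1$, the function
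$$F=\sum_{S,T}W^{|S|}\Psi_{S,T}F_T$$
has order $j$.

Fix $x$, and let $g$ be the difference between its largest and its $(r+1)$-st largest coordinate. Start from any $S_0\ni i^*$ with $|S_0|>r$, and keep adding an index $l$ for as long as one exists with $\delta_{S\cup\{l\}}<3\delta_S$. The final set $S$ has $\delta_S\le3^M\delta_{S_0}$, and all its factors $1-\chi$ equal $1$.

The first factor of $\Psi_{S,T}$ is positive only when $T$ consists of the $|T|$ largest coordinates of $S$. Its numerators telescope over $|T|=1,\dots,r$ to a total of at least $g$. Hence this final set satisfies
$$\sum_{T\ni i^*}\Psi_{S,T}\ge3^{-M}g/\delta_{S_0}.\tag{4}$$

Each term of $F$ with $i^*\in T$ contributes at least $W^{|S|}\Psi_{S,T}\ge0$ to $\lambda_{i^*}F$. Call a term *bad* if $i^*\notin T$ and $\Psi_{S,T}>0$. If there is no bad term, apply (4) with $S_0$ the indices of the $r+1$ largest coordinates. This gives $\lambda_{i^*}F\ge3^{-M}W$.

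Otherwise, take a bad term with $s=|S|$ as large as possible. Since $T$ contains the largest coordinate of $S$, we have $i^*\notin S$. Put $S_0=S\cup\{i^*\}$. The factor for $l=i^*$ is positive, so $\delta_{S_0}>2\delta_S$. Since $2(r+1)>M$, the set $S$ contains one of the $r+1$ largest coordinates. Therefore
$$g\ge x_{i^*}-\max_Sx=\delta_{S_0}-\delta_S\ge\delta_{S_0}/2.$$
Now (4) gives total weight at least $3^{-M}/2$ on a set of size at least $s+1$. There are at most $4^M$ bad terms, each of absolute value at most $W^sB$. Hence
$$\lambda_{i^*}F\ge W^s\big(3^{-M}W/2-4^MB\big).$$
For $W$ large in terms of $M$ and $B$, both cases give $\lambda_{i^*}F\ge1$. □

## B EXTENDED RELATED WORK

**Analytic tools.** Lemma 1 is a form of the classical bound on triangular truncation (Kwapień & Pełczyński, 1970; Mathias, 1993). Charikar et al. (2007) bound the advantage of the best ordering of a digraph by its cut norm times a logarithm, which is the closest predecessor of our use of that lemma. Averaging directional Hilbert transforms is the method of rotations (Calderón & Zygmund, 1956). Our contribution in Proposition 1 is to identify the multiplier with the advantage of a linear utility and to cancel the logarithmic loss against the range of scales. Andoni et al. (2018) prove a linearization theorem of similar spirit for sketches of norms.

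**Ordinal aggregation.** Barberà & Sonnenschein (1978) and McLennan (1980) study randomized social orderings under independence and Pareto axioms. With enough alternatives, these act on pairs as random dictatorships. Theorem 3(a) reaches a related conclusion for every ranking of one explicit weighted profile, without either axiom. The upper bound in Theorem 3(b) follows the dual-polynomial composition method (Shi & Zhu, 2009; Sherstov, 2011). Hilbert-type matrices also appear in the discrepancy of greater-than (Srinivasan & Yehudayoff, 2023).

**Constructions of rankings.** The nonlinear ranking in Theorem 1(b) is a randomized version of the order of Morton (1966). Lemma 2 combines randomly shifted grids (Arora, 1998) with a recursion related to semi-separated pair decompositions (Abam & Har-Peled, 2012). The halving step in Theorem 4 is a continuous analogue of the conversion of decision trees into decision lists (Blum, 1992).
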